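# On the Fixed Points of Unregularized Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contrastive Divergence (CD) fits a Markov Random Field by comparing the training data with the output of a short Markov chain. Its expected update can converge only if it has a fixed point. Sutskever and Tieleman (2010) proved that one exists when $L_2$ regularization is added.

We remove the regularization. For every binary exponential family and every training set whose maximum pseudolikelihood estimate exists, pure CD has a fixed point, whatever the scan order and length of the Gibbs sampler. For fully visible Boltzmann Machines this condition is also necessary if every sampler is to have one. Existence of the maximum likelihood estimate does not suffice for any fixed number of sweeps. We also characterize, for each individual sampler, when fixed points exist robustly, deduce global convergence for long chains, and find nontrivial fixed points for Restricted Boltzmann Machines.

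## 1 INTRODUCTION

The likelihood gradient of a Markov Random Field (MRF) contains an expectation under the model, which is usually too expensive to compute. Contrastive Divergence (Hinton, 2002) substitutes an expectation under a few steps of a Markov chain started at the data. The resulting update need not be a gradient (Sutskever and Tieleman, 2010), so one cannot show that it vanishes somewhere by maximizing an objective.

Sutskever and Tieleman used Brouwer's theorem instead. Their Theorem 1 states that if $U:\mathbb R^d\to\mathbb R^d$ is continuous and bounded and $0<\lambda<1$, then $U(\theta)=\lambda\theta$ has a solution. They pointed out two limitations. The theorem says nothing about CD without weight decay, and for Restricted Boltzmann Machines (RBMs) its fixed point may be the trivial one with zero weights.

Some hypothesis is needed when $\lambda=0$, since even the likelihood may have no maximizer. The natural guess is that CD has a fixed point whenever the maximum likelihood estimate (MLE) exists. We show that this guess is false and identify the condition that replaces it. Our results concern the expected update on arbitrary data:

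- For every $k$, a fully visible Boltzmann Machine (BM) with 112 units has a training set of size $O(k)$ on which the MLE exists and CD with $k$ sweeps has no fixed point (Theorem 1).
- If the maximum pseudolikelihood estimate exists, unregularized CD has a fixed point for every Gibbs sampler that can visit each unit. For fully visible BMs the converse holds (Theorem 2). This follows from an exact criterion for each sampler (Theorem 3).
- Under the same condition, CD with enough sweeps has a unique fixed point and converges to it from every initial point (Theorem 4).
- Under a spectral condition on the data, CD with weight decay on an RBM with $m$ hidden units has at least $3^m-1$ nontrivial fixed points (Theorem 5).

## 2 RELATED WORK

The closest result is the theorem of Sutskever and Tieleman (2010) quoted above. Earlier, Carreira-Perpiñán and Hinton (2005) studied the fixed points of small machines and found empirically that they lie near the MLE. MacKay (2001) gave examples in which one-step learning misses the MLE, and Yuille (2004) gave sufficient conditions for convergence.

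When the chain resamples a single random unit, CD follows the gradient of Besag's (1975) pseudolikelihood (Hyvärinen, 2006). A single block update gives a composite likelihood (Asuncion et al., 2010). In these cases, existence of a fixed point is a question about a concave function, of the kind settled for logistic regression by Albert and Anderson (1984). For longer chains, Fellows (2014) and Krivitsky (2017) use the CD moment equations as estimating equations for random graph models.

Jiang et al. (2018) proved consistency of CD in exponential families, and Glaser et al. (2024) obtained the parametric rate. Both assume data drawn from the model, a sufficiently long chain, and projection onto a compact parameter set. Agliari et al. (2026) exhibit weights that are stationary in mean under one-step CD for a modular RBM. To our knowledge, no earlier result gives unregularized fixed points on general finite training sets at every chain length.

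## 3 PRELIMINARIES

### 3.1 MARKOV RANDOM FIELDS

Let $\phi:\{0,1\}^n\to\mathbb R^d$ be a feature map, and put

$$f_\theta(x)=\theta^\top\phi(x),\qquad P_\theta(x)=\exp(f_\theta(x))/Z(\theta).$$

We assume that $f_u$ is nonconstant for $u\ne0$. The fully visible BM has $\phi(x)=(x_ix_j)_{i\le j}$, so that, up to additive constants, $f_\theta$ ranges over all quadratic functions.

The data distribution is $D$, and its support is $S$. We write $x^i$ for $x$ with unit $i$ flipped, and call $x$ and $x^i$ *adjacent*. A state $x$ is a *local maximum* of $f$ if $f(x^i)\le f(x)$ for all $i$.

The log likelihood $L(\theta)=E_D[\log P_\theta]$ has a maximizer exactly when $E_D[\phi]$ is interior to the convex hull of the range of $\phi$ (Barndorff-Nielsen, 1978). Equivalently, no $u\neq0$ makes every point of $S$ a global maximum of $f_u$.

### 3.2 CONTRASTIVE DIVERGENCE

*Resampling* unit $i$ at the state $x$ flips it with probability $\sigma(g)=1/(1+e^{-g})$, where $g=f_\theta(x^i)-f_\theta(x)$ is the *gap*. This leaves $P_\theta$ invariant. The expected change in $f_\theta$ is

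$$g\,\sigma(g)\ge-1. \tag{1}$$

A *schedule* is a finite sequence of units. A *Gibbs sampler* draws a schedule from a fixed, finitely supported distribution, independently of the state, and resamples its units in order. The sampler is *complete* if each unit appears in at least one of its schedules. Systematic scans, random scans and random permutations are all included.

Start the sampler at $X_0\sim D$ and let $Y$ be its final state. The CD update is

$$\Delta CD(\theta)=E[\phi(X_0)-\phi(Y)].$$

It is smooth and bounded, and a *fixed point* is a zero of it. We write CD$_k$ for the case of $k$ sweeps through the units $1,\dots,n$. In that case $Y$ has full support.

The *gain* of the sampler is

$$G(\theta)=E[f_\theta(Y)-f_\theta(X_0)]=-\theta^\top\Delta CD(\theta).$$

The next lemma restates the nonnegativity of Hinton's (2002) contrastive divergence.

**Lemma 1.** *If a Markov kernel $K$ leaves $P_\theta$ invariant, then $E_{\mu K}[f_\theta]-E_\mu[f_\theta]\ge-n\log2$ for every distribution $\mu$.*

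*Proof.* Expand the data processing inequality $KL(\mu K\|P_\theta)\le KL(\mu\|P_\theta)$. It shows that the left side is at least the entropy of $\mu$ minus the entropy of $\mu K$. Both entropies lie in $[0,n\log 2]$. ∎

Applying the lemma to the last $k-j$ sweeps shows that, for any initial distribution, the gains of CD$_k$ and CD$_j$ satisfy

$$G_k(\theta)\ge G_j(\theta)-n\log2\qquad(k\ge j). \tag{2}$$

### 3.3 PSEUDOLIKELIHOOD

The log pseudolikelihood is $PL(\theta)=\sum_iE_D[\log\sigma(f_\theta(x)-f_\theta(x^i))]$. Its gradient

$$\nabla PL(\theta)=\sum_iE_D\big[\sigma(f_\theta(x^i)-f_\theta(x))\,(\phi(x)-\phi(x^i))\big] \tag{3}$$

is $n$ times the CD update of the sampler that resamples one uniformly chosen unit. Consider the following condition.

**(P)** *No $u\ne0$ makes every point of $S$ a local maximum of $f_u$.*

This is the overlap condition of Albert and Anderson (1984), and it can be checked by linear programming. If it holds, $PL$ is strictly concave and tends to $-\infty$ at infinity. If it fails, $PL$ is nondecreasing in the direction $u$. So (P) holds exactly when $PL$ has a unique maximizer, which is what we mean by existence of the maximum pseudolikelihood estimate.

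## 4 CD CAN HAVE NO FIXED POINT ALTHOUGH THE MLE EXISTS

**Theorem 1.** *For the fully visible BM with $n=112$ units, there are a set $S$ and a constant $C$ with the following property. For every $k\ge1$ there is a training set with support $S$ and at most $Ck$ points, counted with repetition, on which the MLE exists but none of CD$_1,\dots,$CD$_k$ has a fixed point.*

On such data, noiseless CD with a constant learning rate fails to converge from every initial point, since a limit would be a fixed point.

We will construct a quadratic function $H\ge0$ and take as data many copies of its zeros, together with one copy of a strict local minimum $y$ with $H(y)=1$. At a fixed point, the sampler preserves the mean of $H$. We show that chains leaving the zeros always raise this mean by more than the chain leaving $y$ can lower it.

### 4.1 THE CONSTRUCTION

**Lemma 2.** *There is a connected graph on a set $V$ of 111 vertices such that:*

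1. *its largest independent sets have size 4;*
2. *each edge lies in a set of five vertices that spans no other edge;*
3. *it has an independent set $I$ of size 3 in which every other vertex has exactly two neighbors.*

*Proof.* The vertices are $I=\{a_1,a_2,a_3\}$ and the members of the 36 triples

$$T_{i,p}=\{(i,p,s):s\in\{1,3,5\}\},\qquad i\in\{1,2,3\},\quad p\in\mathbb Z/12\mathbb Z.$$

Call two vertices *compatible* in the following cases:

- both lie in $I$, or both lie in the same triple;
- one is $a_i$ and the other has first coordinate $i$;
- one is $(i,p,s)$ and the other lies in $T_{j,p+s}$ for some $j\ne i$.

Let $\Gamma_0$ join all incompatible pairs. An independent set of $\Gamma_0$ with two vertices in $I$ is contained in $I$. One that meets $I$ only in $a_i$ is contained in some $\{a_i\}\cup T_{i,p}$, which is independent and has size 4.

Now consider an independent set disjoint from $I$. Compatible vertices in different triples have second coordinates of opposite parity, so the set meets at most two triples. If it meets two, name them $T_{i,p}$ and $T_{j,p'}$ so that $p'-p\in\{1,3,5\}$. Then $p-p'\notin\{1,3,5\}$, so $(i,p,p'-p)$ is the only vertex of the first triple compatible with any vertex of the second. Hence $\Gamma_0$ has property 1.

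Delete edges for as long as property 1 is preserved. The resulting graph has property 2, since any further deletion creates an independent set of size 5. For $j\ne i$, the five vertices $\{a_j,(i,p,s)\}\cup T_{j,p+s}$ span only one edge of $\Gamma_0$, the one joining $a_j$ to $(i,p,s)$. That edge therefore survives. This gives property 3 and connectedness. ∎

Write $e(A)$ for the number of edges inside $A\subseteq V$, and put $e_0=e(V\setminus I)$. Every five vertices span an edge, so averaging gives $e_0\ge\binom{108}{2}/10>500$. Since $e(V)=e_0+216$,

$$e_0-1-e(V)/2\ge1. \tag{4}$$

Our BM has a first unit $z$, followed by one unit for each vertex. We write a state as $(A,z)$, where $A\subseteq V$ is the set of active vertices. Define

$$H(A,0)=e(V\setminus A),\qquad H(A,1)=4-|A|+e(A).$$

Both expressions have the quadratic part $\sum_{vw}x_vx_w$, summed over the edges. Their difference is thus affine, and $H$ is quadratic in all 112 units. Its values are nonnegative integers, because deleting an endpoint of each edge inside $A$ leaves an independent set. Let $F$ be the set of zeros of $H$.

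The function $H$ is modeled on the bicycle wheel inequalities of Barahona and Mahjoub (1986), and the next proof adapts the critical edge argument of Chvátal (1975).

**Lemma 3.** *A quadratic function $f$ that takes equal values at adjacent points of $F$ is a linear combination of $1$, $H$ and $z$.*

*Proof.* The sets $A$ with $(A,0)\in F$ are the complements of independent sets. They are connected under single flips, so $f(\cdot,0)$ is constant on them. Considering independent sets of size at most two gives

$$f(A,0)=\text{const}+\sum_{vw}c_{vw}(1-x_v)(1-x_w),$$

where the sum is over edges. Since $f(\cdot,1)-f(\cdot,0)$ is affine,

$$f(A,1)=\text{const}-\sum_vb_vx_v+\sum_{vw}c_{vw}x_vx_w.$$

For an edge $vw$, take the set $B$ of property 2. The states $(B,1)$, $(B\setminus\{v\},1)$ and $(B\setminus\{w\},1)$ lie in $F$, so $b_v=c_{vw}=b_w$. By connectedness, all these coefficients equal one number $c$. Then $f-cH$ depends only on $z$. ∎

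We single out two states. The first is $y=(I,1)$, with $H(y)=1$. Flipping any vertex unit of $y$ gives $H=2$, and flipping $z$ gives $H=e_0$.

For the second, let $v$ be the last unit in the sweep. By property 2, it lies in an independent set $A^*$ of size 4. Put $x_*=(A^*,1)$. Then $H(x_*)=0$ and $H(x_*^v)=1$.

Given an integer $M\ge1$, the training set contains $y$ once, each point of $F$ $M$ times, and $x_*$ a further $4n(|F|+1)M$ times. Its size $N$ exceeds $M$ and is $O(M)$. Every point of $F$ has probability bounded below independently of $M$, and

$$D(y)=1/N,\qquad D(x_*)\ge1-1/(4n).$$

The MLE exists. Indeed, a quadratic function that is constant on $S=F\cup\{y\}$ is a combination of $1$, $H$ and $z$. The coefficient of $z$ vanishes because $z$ takes both values on $F$. The coefficient of $H$ then vanishes because $H(y)=1$.

### 4.2 PROOF OF THEOREM 1

Suppose that $\theta$ is a fixed point of CD$_k$, and write $f=f_\theta$. Then

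$$E[\psi(Y)]=E[\psi(X_0)]\quad\text{for every quadratic }\psi. \tag{5}$$

Below, $c$ and $C$ denote positive constants that may change from line to line but do not depend on $k$, $M$ or $\theta$.

*Step 1: the form of $f$.* Let $\gamma_j(x)$ be the gain of $j$ sweeps started at $x$. By eq. 5, $\sum_xD(x)\gamma_k(x)=0$. Lemma 1 bounds every $\gamma_k(x)$ from below, so $\gamma_k(x)\le C$ for $x\in F$. By eq. 2, also $\gamma_1(x)\le C$.

Fix $x\in F$ and let $g_i=f(x^i)-f(x)$. The chain stays at $x$ for the first $i-1$ resamplings with probability $\prod_{j<i}\sigma(-g_j)$. Therefore eq. 1 gives

$$\gamma_1(x)\ge g_i\sigma(g_i)\prod_{j<i}\sigma(-g_j)-n.$$

Induction on $i$ shows that $g_i\le C$ for all $i$. In particular, $|f(x)-f(x')|\le C$ for adjacent $x,x'\in F$.

By Lemma 3, the linear map sending a quadratic function to these differences has kernel spanned by $1$, $H$ and $z$. Hence

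$$f=\text{const}-tH+qz+r,\qquad\max|r|\le C.$$

The bound on the gap of unit $v$ at $x_*$ gives $t\ge-C$. After absorbing a bounded multiple of $H$ into $r$, we may assume $t\ge0$.

*Step 2: a lower bound on $q$.* Any kernel $K$ that preserves $P_\theta$ satisfies $K(x,x')\le P_\theta(x')/P_\theta(x)$. The training points with $z=0$ lie in $F$, so

$$\Pr(z(X_0)=0,\ z(Y)=1)\le Ce^q.$$

Whenever $z$ is resampled, it is set to 0 with probability at least $\sigma(-t\,e(V)-q-C)$. Applying this to its last resampling gives

$$\Pr(z(X_0)=1,\ z(Y)=0)\ge c\min\{1,\exp(-t\,e(V)-q)\}.$$

The two probabilities are equal, by eq. 5 with $\psi=z$. Thus $q\ge-t\,e(V)/2-C$.

*Step 3: leaving $y$.* At $y$, each vertex unit has gap at most $-t+C$. The gap of $z$ is at most $-t(e_0-1)-q+C$, which is also at most $-t+C$ by Step 2 and eq. 4. A union bound over the $nk$ resamplings gives

$$\Pr(Y\ne y\mid X_0=y)\le Cke^{-t}. \tag{6}$$

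*Step 4: leaving $F$.* Apply eq. 5 to the Hamming distance from $x_*$. Its mean under $D$ is at most $1/4$, so $\Pr(Y\ne x_*)\le1/4$ and $\Pr(X_0=Y=x_*)\ge1/2$. Since $v$ is resampled last,

$$\Pr(X_0=x_*,\ Y=x_*^v)=e^{f(x_*^v)-f(x_*)}\Pr(X_0=Y=x_*)\ge ce^{-t}. \tag{7}$$

*Step 5: the mean of $H$.* The difference $H(Y)-H(X_0)$ is nonnegative when $X_0\in F$, and is at least $-1$ when $X_0=y$. By eqs. 5–7,

$$0=E[H(Y)-H(X_0)]\ge ce^{-t}-\frac{Cke^{-t}}N.$$

So a fixed point of CD$_k$ forces $N\le C_0k$ for an absolute constant $C_0$. Taking $M=\lceil C_0k\rceil$ excludes fixed points for all of CD$_1,\dots,$CD$_k$, and gives $N=O(k)$. ∎

## 5 THE FIXED POINTS OF UNREGULARIZED CD

In the example above, every training point is a local maximum of $-H$. Our main theorem shows that without such a configuration, fixed points always exist.

**Theorem 2.** *If (P) holds, then the unregularized update $\Delta CD$ has a fixed point for every complete Gibbs sampler. Moreover, a single ball contains all solutions of $\Delta CD_k(\theta)=\lambda\theta$ for all $k\ge1$ and all $\lambda\ge0$.*

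*Conversely, if the CD update of a fully visible BM has a fixed point for every complete Gibbs sampler, then (P) holds.*

The theorem assumes nothing about mixing or about how well the model fits the data. It also shows that the regularized fixed points of Sutskever and Tieleman stay bounded as $\lambda\to0$, whereas their proof uses a ball of radius proportional to $1/\lambda$.

For an individual sampler we can be more precise. A *path* is a sequence $x_0,\dots,x_t$ with $x_0\in S$ and $x_s\in\{x_{s-1},x_{s-1}^{i_s}\}$, where $i_1,\dots,i_t$ is an initial segment of one of the sampler's schedules. We allow $t=0$. Given $u\ne0$, call the path *level* if $f_u$ is constant along it. We say that $u$ is a *trap* if no level path can be extended by a step that increases $f_u$. This depends on the data only through $S$.

**Theorem 3.** *For any data distribution and any Gibbs sampler, the following are equivalent.*

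*(a) There is no trap.*

*(b) $G(\theta)\to\infty$ as $\|\theta\|\to\infty$.*

*(c) $\liminf_{\|\theta\|\to\infty}\|\Delta CD(\theta)\|>0$.*

*(d) For some $\varepsilon>0$, every continuous update $U$ with $\sup_\theta\|U(\theta)-\Delta CD(\theta)\|\le\varepsilon$ has a nonempty, bounded set of zeros.*

Condition (a) can hold when (P) fails. Take $n=2$, $\phi(x)=x_1x_2$ and $S=\{00,11\}$. Both training points are local maxima of $\phi$. But for one sweep, the path $00,10,11$ shows that no $u>0$ is a trap, and the path $11,01$ does the same for $u<0$.

Condition (b) also keeps noiseless learning bounded for every constant learning rate $\eta>0$. The steps are bounded, and outside a large ball

$$\|\theta+\eta\Delta CD(\theta)\|^2-\|\theta\|^2=-2\eta G(\theta)+\eta^2\|\Delta CD(\theta)\|^2<0.$$

### 5.1 THE FORMAL PROOFS

We use the following properties of the Brouwer degree of a continuous map on a ball (Deimling, 1985). The degree is unchanged by homotopies with no zeros on the boundary. The identity on a ball around the origin has degree 1. A map of nonzero degree has a zero. A smooth map with exactly one zero, which is interior and has nonsingular Jacobian, has degree equal to the sign of the Jacobian determinant. In particular, if $\theta^\top U(\theta)<0$ on a sphere centered at the origin, then $-U$ has degree 1 on its ball.

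A divergent parameter sequence can grow at different rates in different directions. The next lemma represents all of these by one vector. Similar devices are standard for limits of exponential families (e.g., Geyer, 2009).

**Lemma 4.** *If $\|\theta_r\|\to\infty$, there are a subsequence and a vector $u\ne0$ such that, for all states $x,x'$, the difference $f_{\theta_r}(x')-f_{\theta_r}(x)$ tends to $+\infty$, to a finite limit, or to $-\infty$ according as $f_u(x')-f_u(x)$ is positive, zero, or negative.*

*Proof.* Pass to a subsequence on which all the differences converge in $[-\infty,\infty]$. Let $\mathcal E$ be the span of the vectors $\phi(x')-\phi(x)$ for which the limit is finite. The projection of $\theta_r$ onto $\mathcal E$ is bounded. Take $u$ to be the projection of $\theta_r$ onto $\mathcal E^\perp$ for one sufficiently large $r$. ∎

*Proof of Theorem 3.* Let $T$ be the length of the longest schedule.

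**(a) implies (b) and (c).** Take any sequence with $\|\theta_r\|\to\infty$ and apply Lemma 4. Since $u$ is not a trap, some level path can be extended by a step that increases $f_u$. Choose a shortest such path, together with its schedule.

By minimality, none of the flips offered before that final step increases $f_u$. So wherever the path stays in place, the gap under $\theta_r$ is bounded above. Wherever it flips a unit, the gap has a finite limit. The probability that the sampler chooses this schedule and follows this path is therefore at least some $c>0$, independent of $r$.

The final step has gap $g_r\to\infty$. Bounding all other contributions by eq. 1, we obtain, for large $r$,

$$G(\theta_r)\ge c\,g_r\sigma(g_r)-T\longrightarrow\infty.$$

In addition, all transition probabilities converge. In the limiting chain $f_u$ never decreases, and it increases with probability at least $c$. Hence $u^\top\Delta CD(\theta_r)$ has a strictly negative limit. Every divergent sequence has a subsequence with these two properties, which proves (b) and (c).

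**(b) implies (a).** Let $u$ be a trap, and run the sampler at $su$ with $s>0$. While its path is level, no flip that increases $f_u$ is offered. A flip that decreases $f_u$ is taken with probability at most $e^{-\delta s}$, for some $\delta>0$. So $f_u$ changes with probability at most $Te^{-\delta s}$, and $G(su)\to0$ as $s\to\infty$.

**(c) implies (a).** Let $u$ be a trap. Modify the sampler so that it refuses every flip that changes $f_u$, and let $\Delta^u$ be the resulting update. Flips that preserve $f_u$ have the same probability under $\theta+su$ as under $\theta$. As in the previous paragraph, the probability of taking any other flip tends to zero. So for each $\theta$,

$$\lim_{s\to\infty}\Delta CD(\theta+su)=\Delta^u(\theta). \tag{8}$$

Each modified step satisfies detailed balance with respect to $P_\theta$, so Lemma 1 gives $\theta^\top\Delta^u(\theta)\le n\log2$. The map $\Delta^u$ is continuous and bounded. By the theorem of Sutskever and Tieleman, for $0<\lambda<1$ there is a $\theta_\lambda$ with $\Delta^u(\theta_\lambda)=\lambda\theta_\lambda$. Then

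$$\|\Delta^u(\theta_\lambda)\|^2=\lambda\,\theta_\lambda^\top\Delta^u(\theta_\lambda)\le\lambda n\log2.$$

Taking $\lambda$ small and then $s$ large in eq. 8 gives arbitrarily distant points with arbitrarily small updates. Thus (c) fails.

**(b) and (c) imply (d).** Choose $R$ and $\varepsilon$ so that $G(\theta)>0$ and $\|\Delta CD(\theta)\|>\varepsilon$ whenever $\|\theta\|\ge R$. For $U$ as in (d), no convex combination of $U$ and $\Delta CD$ vanishes in that region. Hence $-U$ has degree 1 on the ball of radius $R$. It has a zero there and none outside.

**(d) implies (c).** Suppose that (c) fails, and let $\varepsilon>0$. Choose $\theta_r\to\infty$, at pairwise distances greater than 2, with $\|\Delta CD(\theta_r)\|\le\varepsilon$. The continuous map

$$U(\theta)=\Delta CD(\theta)-\sum_r\max\{0,1-\|\theta-\theta_r\|\}\,\Delta CD(\theta_r)$$

is within $\varepsilon$ of $\Delta CD$ and vanishes at every $\theta_r$. Thus (d) fails. ∎

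*Proof of Theorem 2.* A path that stays at a training point is level. So if $u$ is a trap for a complete sampler, every training point is a local maximum of $f_u$. Thus (P) implies (a), and (d) with $U=\Delta CD$ gives a fixed point.

If $\Delta CD_k(\theta)=\lambda\theta$ with $\lambda\ge0$, then $G_k(\theta)\le0$. By eq. 2, $G_1(\theta)\le n\log2$. By (b), this confines $\theta$ to a ball independent of $k$ and $\lambda$.

For the converse, suppose that every training point is a local maximum of $f_u$. The sampler that resamples one uniformly chosen unit has a fixed point, at which $u^\top\nabla PL=0$. By eq. 3 this is a sum of nonnegative terms, so $f_u(x^i)=f_u(x)$ for all $x\in S$ and all $i$. In other words, the affine functions

$$\ell_i(x)=f_u(x)\big|_{x_i=1}-f_u(x)\big|_{x_i=0} \tag{9}$$

vanish on $S$. Each $\ell_i^2$ is quadratic, so $E[\ell_i(Y)^2]=0$ at a fixed point of CD$_1$. Since $Y$ has full support, every $\ell_i$ is identically zero. Hence $f_u$ is constant and $u=0$. ∎

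### 5.2 GLOBAL CONVERGENCE WITH LONG CHAINS

A fixed number of sweeps need not approximate the likelihood gradient on all of $\mathbb R^d$, because mixing can become arbitrarily slow. Theorem 3 controls the update in the region where the approximation fails.

**Theorem 4.** *Suppose that CD$_j$ has no trap for some $j$, as is the case under (P). Then the MLE $\hat\theta$ exists, and there are $k_0$, $\eta_0>0$ and $\rho<1$ such that for all $k\ge k_0$:*

1. *CD$_k$ has exactly one fixed point $\theta_k$, and $\|\theta_k-\hat\theta\|=O(\rho^k)$;*
2. *for $0<\eta\le\eta_0$, the iteration $\theta\leftarrow\theta+\eta\Delta CD_k(\theta)$ converges to $\theta_k$ from every initial point.*

*Proof.* By eq. 2 and Theorem 3, $G_k(\theta)\to\infty$ as $\|\theta\|\to\infty$, uniformly in $k\ge j$. So each such CD$_k$ has a fixed point $\theta_k$, and all these points have norm at most some $R_0$. At a fixed point, $E_D[\phi]$ is the mean of $\phi$ under a distribution of full support, so $\hat\theta$ exists. Enlarge $R_0$ so that $\|\hat\theta\|\le R_0$.

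Let $B$ be the diameter of the range of $\phi$, which bounds every update. Choose $R\ge R_0+1$ so that $G_k(\theta)\ge R_0B+1$ for all $\|\theta\|\ge R$ and $k\ge j$. Then

$$(\theta-\theta_k)^\top\Delta CD_k(\theta)\le-1\qquad(\|\theta\|\ge R). \tag{10}$$

On the ball $\|\theta\|\le R$, the entries of the one-sweep transition matrix $K_\theta$ are bounded below by a positive constant. Let $\Pi_\theta$ have every row equal to $P_\theta$, and put $A=K_\theta-\Pi_\theta$. Doeblin's bound gives $A^k=K_\theta^k-\Pi_\theta=O(\rho^k)$ uniformly on the ball, for some $0<\rho<1$. By the product rule, the first derivatives of $A^k$ are $O(k\rho^k)$.

Viewing $D$ as a row vector, we have $\Delta CD_k-\nabla L=-DA^k\phi$. Hence $\Delta CD_k\to\nabla L$ in $C^1$ on the ball. There the Hessian of $L$, which is $-\mathrm{Cov}_{P_\theta}(\phi)$, is at most $-2\mu I$ for some $\mu>0$. So for large $k$,

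$$(\theta-\theta_k)^\top\Delta CD_k(\theta)\le-\mu\|\theta-\theta_k\|^2\qquad(\|\theta\|\le R). \tag{11}$$

Eqs. 10 and 11 give uniqueness. Taking $\theta=\hat\theta$ gives $\mu\|\hat\theta-\theta_k\|\le\|\Delta CD_k(\hat\theta)\|=O(\rho^k)$.

Finally, put $\omega=\min\{1,\|\theta-\theta_k\|^2\}$. The updates are uniformly bounded, and uniformly Lipschitz on the ball. So there are $c,C>0$ such that, for all $\theta$ and all large $k$,

$$(\theta-\theta_k)^\top\Delta CD_k(\theta)\le-c\omega,\qquad\|\Delta CD_k(\theta)\|^2\le C\omega.$$

For $\eta\le c/C$, each iteration reduces $\|\theta-\theta_k\|^2$ by at least $\eta c\omega$. This proves convergence. ∎

### 5.3 APPLICATION TO RANDOM TRAINING SETS

A fully visible BM has about $n^2/2$ parameters, but the number of samples needed for CD to have a fixed point is only linear in $n$. The proof combines Theorem 2 with a standard sample compression argument (Littlestone and Warmuth, 1986).

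**Corollary.** *Consider a fully visible BM with $N$ training points. If $N\le n$, no CD$_k$ has a fixed point. Suppose instead that $N>n$, and that the points are drawn independently from a distribution in which each unit, given the others, takes each value with probability at least $\delta>0$. Then every complete Gibbs sampler has a CD fixed point, except with probability at most*

$$2n\binom N{n-1}(1-\delta^2)^{N-n+1}.$$

*This is exponentially small in $N$ once $N\ge C_\delta n$, for a constant $C_\delta$.*

*Proof.* If $N\le n$, a nonzero affine function $\ell$ vanishes on $S$. Then $E[\ell(Y)^2]>0=E_D[\ell^2]$ for every $\theta$.

Now let $N>n$. If (P) fails, eq. 9 gives a unit $i$ and a nonzero affine function $\ell$ of the other units with $(2x_i-1)\ell(x)\ge0$ on $S$. The solutions of these inequalities form a polyhedral cone in a space of dimension $n$.

For each set $J$ of $n-1$ samples, fix a nonzero $\ell_J$ in this space that vanishes on those samples and depends only on them. If the cone contains a line, the constraints have rank at most $n-1$, and some $\ell_J$ vanishes on all the samples. Otherwise the cone has an extreme ray, on which $n-1$ independent constraints are tight. In both cases it contains some $\pm\ell_J$.

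A sample outside $J$ has $\ell_J(x)\ne0$ with probability at least $\delta$. Given this, $x_i$ violates the inequality with probability at least $\delta$. A union bound over $i$, $J$ and the sign completes the proof. ∎

### 5.4 APPLICATION TO RESTRICTED BOLTZMANN MACHINES

An RBM with visible units $x\in\{0,1\}^n$ and hidden units $h\in\{0,1\}^m$ has

$$P(x,h)\propto\exp(x^\top Wh+x^\top b_V+h^\top b_H).$$

Here CD$_k$ starts from $D(x)P(h|x)$ and performs $k$ rounds, each resampling $x$ and then $h$. We apply weight decay $\lambda>0$ to $W$ and $b_H$, and none to $b_V$. There is a trivial fixed point with $W=0$, so the question is whether there are others.

Let $p_i=E_D[x_i]$, and let $\Sigma$ be the covariance matrix of the data with its diagonal set to zero.

**Theorem 5.** *Suppose that $0<p_i<1$ for all $i$, that $4\lambda$ is not an eigenvalue of $\Sigma$, and that an odd number of eigenvalues of $\Sigma$, counted with multiplicity, exceed $4\lambda$. Then for all $k,m\ge1$, the regularized CD$_k$ update has at least $3^m-1$ fixed points at which $W\ne0$ and $P(x)$ is not a product distribution.*

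Since $\Sigma$ has trace zero, the spectral condition holds on a nonempty interval of $\lambda$ whenever $\Sigma\ne0$ and its largest eigenvalue is simple. The role of the covariance spectrum near $W=0$ is known (Decelle et al., 2017). The parity argument is that of Krasnosel'skii's (1964) bifurcation theorem.

*Proof.* Put $s=h-\frac12\mathbf 1$ and $\beta=b_V+\frac12W\mathbf 1$. Use the parameters $\theta=(W,b_H,\beta)$ and the features $(xs^\top,s,x)$, and define

$$\Psi(\theta)=\Delta CD_k(\theta)-\lambda(W,b_H,0).$$

The change of features alters the weight update only by a linear function of the visible bias update. So the zeros of $\Psi$ are exactly the fixed points in question. The only zero with $W=0$ is the point $\theta^\circ$ with $b_H=0$ and $\sigma(\beta_i)=p_i$.

*Behavior at infinity.* We claim that

$$-\theta^\top\Psi(\theta)=G_k(\theta)+\lambda(\|W\|^2+\|b_H\|^2)\longrightarrow\infty\quad\text{as }\|\theta\|\to\infty. \tag{12}$$

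Suppose this quantity is bounded above along a divergent sequence. By Lemma 1, applied to all $n+m$ units, $W$ and $b_H$ are bounded, so $\|\beta\|\to\infty$. The probability $r_i$ that visible unit $i$ ends at 1 lies between $\sigma(\beta_i-C)$ and $\sigma(\beta_i+C)$ for a constant $C$. Therefore

$$G_k(\theta)=\sum_i\beta_i(r_i-p_i)+O(1)\ge\sum_i\min\{p_i,1-p_i\}\,|\beta_i|-O(1),$$

which is a contradiction.

*Symmetry.* The map $\Psi$ commutes with signed permutations of the hidden units. For nonzero $\tau\in\{-1,0,1\}^m$, the parameters fixed by the stabilizer of $\tau$ form the subspace

$$\Theta_\tau=\{(w\tau^\top,\gamma\tau,\beta):w\in\mathbb R^n,\ \gamma\in\mathbb R,\ \beta\in\mathbb R^n\}.$$

Thus $\Psi$ maps $\Theta_\tau$ into itself. By eq. 12, $-\Psi$ has degree 1 on large balls of $\Theta_\tau$.

*The Jacobian at $\theta^\circ$.* At both ends of the chain, $s_j$ can be replaced by its conditional mean $\sigma(x^\top W_j+b_{H,j})-\frac12$, where $W_j$ is column $j$ of $W$. To first order, this is $(x^\top W_j+b_{H,j})/4$.

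As $\theta\to\theta^\circ$, the law of the final visible vector tends to the product distribution $Q$ with means $p_i$. We have $E_D[x]=E_Q[x]$ and $E_D[xx^\top]-E_Q[xx^\top]=\Sigma$. Hence, up to $o(\|\theta-\theta^\circ\|)$, the CD update of $W_j$ is $\Sigma W_j/4$ and that of $b_H$ is zero. When $W=0$, the update of $\beta_i$ is $p_i-\sigma(\beta_i)$.

The Jacobian of $-\Psi$ on $\Theta_\tau$ at $\theta^\circ$ is therefore block triangular, with determinant

$$\det(\lambda I-\Sigma/4)\cdot\lambda\cdot\prod_ip_i(1-p_i)<0.$$

Since the degree is 1, $\theta^\circ$ cannot be the only zero in $\Theta_\tau$. There is a zero with $w\ne0$, and negating $(w,\gamma)$ gives a second. There are $(3^m-1)/2$ distinct subspaces $\Theta_\tau$, and they meet only where $W=0$. This gives $3^m-1$ distinct zeros.

*Dependence of the visible units.* Suppose that $w_i$ were the only nonzero coordinate of $w$ at one of these zeros. Then $x_iE[s_j\mid x]$ would depend on $x_i$ alone. Since the update of $\beta_i$ vanishes, so would the CD update of $W_{ij}$, forcing $\lambda w_i=0$. Thus $w$ has at least two nonzero coordinates. Now

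$$\log P(x)=\text{const}+\beta^\top x+\|\tau\|_1\log\cosh\big((w^\top x+\gamma)/2\big).$$

By strict convexity of $\log\cosh$, the mixed second difference of $\log P(x)$ in those two coordinates is nonzero. So $P(x)$ is not a product distribution. ∎

## 6 DISCUSSIONS AND CONCLUSIONS

For binary exponential families, CD has a fixed point without weight decay whenever no nonzero parameter makes every training point a local maximum. For fully visible BMs, this is exactly the condition under which all complete Gibbs samplers have fixed points. The corresponding condition with global maxima, which characterizes existence of the MLE, is insufficient for every fixed number of sweeps.

Some questions are not settled here. When a sampler has a trap, Theorem 3 shows that its update has approximate zeros arbitrarily far away, but it does not decide whether an exact zero exists. The chain length in Theorem 4 depends on the data, and we give no useful bound on it. For RBMs, Theorem 5 retains some weight decay and leaves open the case of an even number of eigenvalues above $4\lambda$.
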